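# Informative Noise Separates Posterior Tempering from Variance Inflation in Linear Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaiswal, Pati, Bhattacharya and Mallick interpret variance inflation in Thompson Sampling as sampling from a tempered posterior of the true reward model, an algorithm they call $\alpha$-TS. We show that this interpretation breaks down when the noise level carries information about the parameter, and we determine by how much. Our model is a $d$-dimensional Gaussian linear bandit in which $k$ coordinates of each action are executed with unobserved Gaussian error. Put $m=\min\{k,d-1\}-1$. For regular priors, optimally tuned $\alpha$-TS has worst-case regret $T^{\max\{1/2,\,1-2/m\}}$ up to logarithms. When all coordinates are noisy, the $\sqrt T$ rate therefore holds exactly for $d\le6$, and the exponent tends to one as $d$ grows. Ordinary variance inflation keeps its $\tilde O(d^{3/2}\sqrt T)$ guarantee on the same instances. The lower bound needs only two actions and holds for every temperature and every prior with full support. The matching upper bound holds for all action sets. Its proof uses neither optimism nor a Gaussian approximation of the posterior.

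**Keywords:** Thompson sampling, fractional posteriors, linear bandits, Berkson errors, frequentist regret, lower bounds

## 1 Introduction

Thompson Sampling (TS) [16] draws a parameter from the posterior and plays the action that is best for that draw. Its standard frequentist guarantee in linear bandits, $\tilde O(d^{3/2}\sqrt T)$, concerns a modified algorithm that draws from a Gaussian with enlarged covariance [3, 4]. That guarantee asks only that the noise be sub-Gaussian.

Jaiswal et al. [10] propose a statistical reading of this modification. Their algorithm, $\alpha$-TS, raises the likelihood to a power $\alpha<1$ and samples from the resulting fractional posterior [6]. For Gaussian noise of known variance and a Gaussian prior, this is covariance inflation. For other models they combine posterior contraction with a finite-sample Bernstein–von Mises theorem [14], and state an $O(d^{3/2}\sqrt T\log T)$ bound for exponential and sub-Gaussian families. Their sub-Gaussian family allows the noise scale to depend on the parameter, but the Bernstein–von Mises conditions are checked only for additive noise with a fixed density.

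We ask whether the $\sqrt T$ rate extends beyond that case. We study one of the oldest models with a parameter-dependent noise scale, Berkson's [5]: the learner requests an action, and a randomly perturbed version of it is carried out. Rewards remain Gaussian with a linear mean, but their variance reveals the norm of the perturbed part of the parameter.

Suppose that $k$ of the $d$ coordinates are perturbed, and define
$$
m=\min\{k,d-1\}-1,\qquad \gamma=\frac{2}{\max\{m,4\}}. \tag{1}
$$
We prove that the worst-case regret of $\alpha$-TS is at least of order $T(\alpha T)^{-\gamma}$ for every $\alpha\in[1/T,1]$ (Theorem 1). We prove a matching upper bound, up to logarithms, for $1/T\le\alpha\le1/\log T$ (Theorem 2). The best temperature thus gives regret $T^{1-\gamma}$. This is $\sqrt T$ exactly when $k\le5$ or $d\le6$. In every other case, tempering the correct likelihood is polynomially worse than ignoring the information in the variance and inflating a Gaussian.

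The reason is geometric. While one action is played repeatedly, the learner finds out both its mean and the noise variance, so the posterior concentrates near an $m$-dimensional sphere. Tempering delays this concentration but does not change the sphere. The parameters that favour the other action may occupy only a small cap. The total posterior mass of that cap, summed over time, changes behaviour at $m=4$.

The same geometry obstructs the usual proofs of upper bounds, because optimistic draws can be very rare. We instead join the true parameter to the bulk of the posterior by a random walk along the curved surface, and control the optimal value along the walk by convexity.

## 2 Literature review

Hamidi and Bayati [8] show that uninflated linear TS, with a mismatched prior or noise law, can have linear regret for a time exponential in $d$. Inflation repairs their examples. Zhang and Combes [17] obtain exponential dependence on the dimension in combinatorial bandits. Honda and Takemura [9] study independent Gaussian arms with unknown variances, where TS fails for some priors and is asymptotically optimal for others.

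The closest lower bound is that of Zhang [18, Proposition 1]; see also Liu and Li [13] on the role of prior mass. In Zhang's finite model class, one model out of $N$ favours the optimal action, and the other action reveals nothing. That example is also insensitive to the temperature, and we borrow its counting idea. Jaiswal et al. set it aside as degenerate. In our model the small set is produced by the data. The dimension and the prior stay fixed as $T$ grows, and the prior may be standard Gaussian.

For the upper bound we use the observation of Abeille and Lazaric [3] that the chosen action is a subgradient of the convex optimal-value function. Abeille, Janz and Pike-Burke [2] dispense with optimism on smooth, strongly convex action sets. Perneczky, Abeille and Janz [15] bound the fluctuation of the optimal value by the mean squared width of the chosen action, using the Gaussian Poincaré inequality. Gopalan [7] exploits a Jensen gap to obtain $O(d\sqrt T)$ regret for staged Gaussian sampling. All of these samplers add a perturbation to a point estimate. Our Lemma 2 is a counterpart of such inequalities for a distribution concentrated near a curved surface.

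Work on heteroscedastic bandits, such as [11], designs algorithms that exploit unequal noise levels. We know of no earlier frequentist regret rate for exact or tempered posterior sampling in the model below.

## 3 Problem setup

Fix $d\ge2$ and $1\le k\le d$, and let $P$ be the orthogonal projection onto the first $k$ coordinates. An *instance* consists of a compact subset $\mathbb A$ of the unit ball of $\mathbb R^d$ and a parameter with $\|\theta_0\|\le1$.

When the learner requests $a_t\in\mathbb A$, an unobserved $\mathcal N(0,P)$ vector is added to it. The reward is the inner product of the result with $\theta_0$, plus independent standard Gaussian noise. Equivalently,
$$
r_t=a_t^\top\theta_0+\sigma(\theta_0)\,\xi_t,\qquad \sigma^2(\theta)=1+\|P\theta\|^2, \tag{2}
$$
where the $\xi_t$ are independent standard Gaussians. Write $p_\theta(r\mid a)$ for the reward density and $\sigma_0=\sigma(\theta_0)\le\sqrt2$.

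Let $J(\theta)=\max_{a\in\mathbb A}a^\top\theta$, and let $a(\theta)$ be a measurable maximizer that depends only on $\mathbb A$ and $\theta$. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}(J(\theta_0)-a_t^\top\theta_0)$.

### 3.1 $\alpha$-Thompson Sampling

Let $\Pi$ be a Borel probability measure on $\mathbb R^d$ and let $\alpha\in(0,1]$. After $t$ rounds the $\alpha$-posterior is
$$
\Pi_t(d\theta)\propto e^{-\alpha\ell_t(\theta)}\,\Pi(d\theta),\qquad \ell_t(\theta)=\sum_{s\le t}\log\frac{p_{\theta_0}(r_s\mid a_s)}{p_\theta(r_s\mid a_s)}.
$$
In round $t+1$, $\alpha$-TS draws $\theta\sim\Pi_t$ and plays $a(\theta)$. Standard TS is the case $\alpha=1$. We study
$$
\mathcal R_T(\Pi,\alpha)=\sup_{\mathbb A,\,\theta_0}\mathbb E[\mathrm{Reg}(T)].
$$

Both proofs start from the following expansion. Put $\tau=\alpha t$, $h=\theta-\theta_0$, $\sigma=\sigma(\theta)$ and $\|h\|_A^2=h^\top Ah$, and define
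$$
q=\sigma^2-\sigma_0^2=2\theta_0^\top Ph+\|Ph\|^2,
$$
$$
G_t=\sum_{s\le t}a_sa_s^\top,\qquad S_t=\sum_{s\le t}a_s\xi_s,\qquad Q_t=\sum_{s\le t}(\xi_s^2-1).
$$
With $\varrho=\sigma_0^2/\sigma^2=1-q/\sigma^2\in(0,2]$, substitution into the Gaussian density gives
$$
\alpha\ell_t=\Lambda_t+\frac{\alpha}{2\sigma^2}\Big(\|h\|_{G_t}^2-2\sigma_0h^\top S_t\Big),\qquad
\Lambda_t=\frac\tau2(\varrho-1-\log\varrho)+\frac\alpha2(\varrho-1)Q_t. \tag{3}
$$
On $(0,2]$ we have $(\varrho-1)^2/4\le\varrho-1-\log\varrho\le(\varrho-1)^2/\varrho$, and the last expression is at most $q^2$. Also $\frac\alpha2|(\varrho-1)Q_t|\le\tau(\varrho-1)^2/16+\alpha Q_t^2/t$. Hence, for $t\ge1$,
$$
\frac{\tau q^2}{16\sigma^4}-\frac{\alpha Q_t^2}{t}\ \le\ \Lambda_t\ \le\ \tau q^2+\frac{\alpha Q_t^2}{t}. \tag{4}
$$

## 4 Assumptions

Let $\theta'$ consist of the first $m+1$ coordinates of $\theta$, and let $\theta_d$ be the last coordinate. Then $\|P\theta\|^2=\|\theta'\|^2+\mathbf 1\{k=d\}\,\theta_d^2$. The lower bound requires only that the prior give positive mass to one fixed region.

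**Assumption 1 (Prior mass).** For some $L\ge0$,
$$
\Pi\big(\|\theta'\|\in[\tfrac14,\tfrac12],\ \theta_d\in[\tfrac14,\tfrac12]\big)\ge e^{-L}.
$$

Every prior whose support contains the unit ball satisfies this for some $L$, including discrete and singular priors. The upper bound uses a stronger condition.

**Assumption 2 (Regular prior).** The prior has a density $\pi$, and there are constants $\pi_0,M,\beta>0$ such that $\pi(\theta)\ge\pi_0$ for $\|\theta\|\le2$ and $\pi(\theta)\le Me^{-\beta\|\theta\|^2}$ for all $\theta$.

Every nondegenerate Gaussian prior is regular, as is the uniform prior on the ball of radius 2.

## 5 Lower Bound for $\alpha$-TS

**Theorem 1 (Lower bound at every temperature).** There is a universal $c>0$ such that the following hold for all $T\ge1$ and $\alpha\in(0,1]$.

(a) For every prior, $\mathcal R_T(\Pi,\alpha)\ge c\,T\min\{1,(\alpha T)^{-1/2}\}$.

(b) If $m\ge5$ and Assumption 1 holds, then
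$$
\mathcal R_T(\Pi,\alpha)\ \ge\ \frac{c}{1+L}\;T\min\{1,(\alpha T)^{-2/m}\}\ \ge\ \frac{c}{1+L}\;T^{1-2/m}.
$$

Both bounds are witnessed by instances with two fixed actions.

The prior and the temperature may depend on $d$ and $T$. The hard instance is chosen after them, as usual for worst-case bounds.

The proof is in Appendix B. Informally, it runs as follows. Take $\theta_0=\rho_0u+x_0e_d$, where $u$ is a unit vector in the first $m+1$ coordinates. The first action is $e_d/2$. The second is slightly tilted towards $u$ and is better by an amount proportional to $\Delta$.

Rewards from the first action identify $x_0$ and $\rho_0$ to accuracy $(\alpha t)^{-1/2}$, but say nothing about $u$. A draw favours the second action only if its direction lies in a cap around $u$ of height about $\Delta+(\alpha t)^{-1/2}$. For a typical $u$, the expected number of such draws is about
$$
T\Delta^{m/2}+\sum_{t\ge1}\min\{1,(\alpha t)^{-m/4}\}.
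$$
If $m>4$ and $\Delta\asymp(\alpha T)^{-2/m}$, this is $O(1/\alpha)$. A smaller $\alpha$ does buy more pulls of the better action. However, each pull enters the posterior with weight $\alpha$, so their combined effect stays bounded and the algorithm remains on the worse action.

## 6 Frequentist Regret Bound

**Theorem 2 (Matching upper bound).** Under Assumption 2 there is a constant $C$, depending only on $d,\pi_0,M,\beta$, such that for all $T\ge3$ and $1/T\le\alpha\le1/\log T$,
$$
\mathcal R_T(\Pi,\alpha)\ \le\ C\,T\Big(\frac{\log T}{\alpha T}\Big)^{\gamma}(\log T)^{\mathbf 1\{m=4\}}.
$$
The bound also holds when the action set changes between rounds as a function of the past.

On this range of $\alpha$, Theorems 1 and 2 agree up to logarithms in their dependence on both $T$ and $\alpha$.

**Proof sketch of Theorem 2.** Let $\mathcal I$ be the posterior mean of $\|a(\theta)\|_{H_t^{-1}}^2$, where $H_t=I+\alpha G_t$. These quantities have expected sum $O(\alpha^{-1}\log T)$. It therefore suffices to bound the regret of one round by roughly $\mathcal I^\gamma$.

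After rescaling, we start at $\theta_0$ and take centred random steps of sizes $\dots,2^{-2},2^{-1},1$ along a level surface of $\sigma$. On a flat surface, Jensen's inequality would show that the expected value of $J$ never decreases. Curvature adds a drift of order $4^{-j}$ to the step of size $2^{-j}$. At that scale the walk has density at most $O(2^{jm})$ times that of the posterior, so the slope of $J$ is $O(\min\{1,2^{jm/2}\sqrt{\mathcal I}\})$ on average. The total loss is of order $\psi(\mathcal I)$, where
$$
\psi(s)=\sum_{j\ge0}4^{-j}\min\{1,\,2^{jm/2}\sqrt s\}. \tag{5}
$$
When $k=d$, the surface has $d-1=m+1$ curved directions. We remove one of them by using the invariance of the action under $\theta\mapsto r\theta$, $r>0$. Appendix C gives the full proof.

### 6.1 Geometric properties of the $\alpha$-posterior

For a matrix $H\succeq I$ and $\delta\in(0,1]$, put $U(h)=\|h\|_H^2+q^2/\delta^2$. Call a probability measure *$(H,\delta)$-regular* with constants $c_1,C_1>0$ if its density is proportional to a function $\tilde p$ satisfying
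$$
c_1\mathbf 1\{\|h\|_H\le1,\ |q|\le\delta\}\ \le\ \tilde p(\theta)\ \le\ C_1\exp\big(-c_1U(h)^{1/3}\big). \tag{6}
$$

**Lemma 1 (Shape of the $\alpha$-posterior).** Under the conditions of Theorem 2, with probability at least $1-3/T$, the measure $\Pi_t$ is $(H_t,(\alpha t)^{-1/2})$-regular for all $1/\alpha\le t\le T$. The constants depend only on $d,\pi_0,M,\beta$.

**Lemma 2 (One-step regret).** If $\nu$ is $(H,\delta)$-regular and $\mathcal I=\int\|a(\theta)\|_{H^{-1}}^2\,d\nu$, then
$$
\int\big(J(\theta_0)-a(\theta)^\top\theta_0\big)\,d\nu\ \le\ C\,\psi(\mathcal I),
$$
where $C$ depends only on $d,c_1,C_1$.

Lemma 2 is deterministic. It is uniform in $H$, $\delta$, the action set and $\theta_0$, including the degenerate case $P\theta_0=0$.

## 7 Examples

### 7.1 Noise in every coordinate

Taking $\alpha=1/\log T$ in Theorem 2 and combining it with Theorem 1 gives the following.

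**Corollary 1.** Let $k=d$, and fix a prior satisfying Assumption 2. There are $c,C>0$, depending on $d$ and the prior, such that for all $T\ge3$,
$$
c\,T^{1-\gamma}\ \le\ \inf_{0<\alpha\le1}\mathcal R_T(\Pi,\alpha)\ \le\ C\,T^{1-\gamma}\log^2T,\qquad \gamma=\frac2{\max\{d-2,4\}}.
$$

| Dimension $d$ | 2 to 6 | 7 | 8 | 10 | 22 |
|---|---|---|---|---|---|
| Regret exponent | $1/2$ | $3/5$ | $2/3$ | $3/4$ | $9/10$ |

For the standard Gaussian prior, Assumption 1 holds with $L=O(d\log d)$. For $d\ge7$, Theorem 1 then also gives regret $\Omega(T/(d\log d))$ for all $T\le2^d$, at every temperature.

For comparison, the noise in (2) is $\sqrt2$-sub-Gaussian on every instance. Variance-inflated linear TS therefore has regret $\tilde O(d^{3/2}\sqrt T)$ throughout this class [3, Theorem 1].

### 7.2 A uniformly sub-Gaussian family

Restrict the parameter space to $\Theta=\{\|\theta\|\le2\}$ and use the uniform prior. All reward variances then lie in $[1,5]$. Dividing rewards and actions by $\sqrt5$ brings them below one and changes the regret only by that factor.

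**Corollary 2.** This model satisfies Assumptions 1–5 and 7 of [10], with contraction rate $t\epsilon_t^2=O(\alpha^{-1}d\log t)$. If $k\ge6$ and $d\ge7$, then
$$
\inf_{0<\alpha\le1}\mathcal R_T(\Pi,\alpha)=\Omega(T^{1-2/m}).
$$

The verification is in Appendix D. The one remaining hypothesis of [10] is their Assumption 6, which supplies the Gaussian approximation of the posterior. In our hard instances, the Fisher information vanishes in the directions tangent to the sphere, while the log-likelihood has a quartic term of order $t$ in those directions.

We therefore make no claim against the additive-noise case checked in [10]. Corollary 2 shows that their Bernstein–von Mises hypothesis cannot be dropped. It also shows that their $\sqrt T$ rate cannot be extended to all smooth sub-Gaussian models, or even to all smooth Gaussian ones.

## 8 Conclusion

For linear bandits with noisily executed actions, we determined the worst-case regret exponent of optimally tuned $\alpha$-TS. It equals $1/2$ when $m\le4$ and $1-2/m$ otherwise. No temperature and no fixed prior with full support improves it. Tempering and variance inflation agree in the conjugate Gaussian model, but here they can lead to different powers of $T$.

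**Future directions.** We have not optimized the dependence of Theorem 2 on $d$, and that theorem does not cover $\alpha>1/\log T$. Theorem 1 concerns a temperature that is constant during the run. It also weakens for horizon-dependent priors with $L$ polynomial in $T$. We leave open whether such priors, or temperatures that vary between rounds, can restore the $\sqrt T$ rate.

## Appendix A. Table of Notation

| Symbol | Meaning |
|---|---|
| $P$, $k$ | Projection onto the noisy coordinates, and its rank |
| $m$, $\gamma$ | Sphere dimension and rate, defined in (1) |
| $\tau$ | Tempered sample size $\alpha t$ |
| $h$, $q$ | $\theta-\theta_0$ and $\sigma^2(\theta)-\sigma_0^2$ |
| $\Lambda_t$ | Part of $\alpha\ell_t$ that does not depend on the actions |
| $J$, $a(\theta)$ | Optimal value and optimal action |
| $H_t$ | $I+\alpha G_t$ |
| $\psi$ | Function defined in (5) |

## Appendix B. Proof of Theorem 1

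All constants in this appendix are universal. For a two-action instance, let $I_s$ indicate that the second action is played in round $s$. Put $n_t=\sum_{s\le t}I_s$ and $M_t=\sum_{s\le t}I_s\xi_s$. Since $I_s$ is chosen before $\xi_s$ is drawn, $M_t$ is a martingale.

### Part (a)

Let $\varepsilon=\min\{1,(\alpha T)^{-1/2}\}$ and $\mathbb A=\{0,\varepsilon e_1\}$. Run the two instances $\theta_0=\pm e_1$ with the same noise sequence, and denote their posteriors by $\Pi_t^\pm$. The function $\Lambda_t$ is the same in both runs. So is the probability measure $\nu_t\propto e^{-\Lambda_t}\Pi$.

By Kolmogorov's maximal inequality, with probability at least $3/4$ we have $\max_{t\le T}M_t^2\le8T$ in both runs. Since $|h_1|\le2\sigma$, on this event (3) gives
$$
|\alpha\ell_t-\Lambda_t|=\frac{\alpha}{2\sigma^2}\big|\varepsilon^2n_th_1^2-2\varepsilon\sigma_0h_1M_t\big|\le10
$$
for all $\theta$ and all $t\le T$. Hence $\Pi_t^\pm\ge e^{-20}\nu_t$.

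Let $B=\{\theta:a(\theta)=\varepsilon e_1\}$. The conditional probabilities of a mistake in the two runs add up to $\Pi_t^+(B^c)+\Pi_t^-(B)\ge e^{-20}$. Each mistake costs $\varepsilon$, so one of the two instances has expected regret at least $\frac38e^{-20}\varepsilon T$. $\square$

### Part (b)

**Step 1: the instances.** Consider the law of $(\|\theta'\|,\theta_d)$ under $\Pi$. Starting from $[\frac14,\frac12]^2$, repeatedly divide the current square into four closed squares and keep one of largest mass. The $j$th square has side $2^{-j}/4$ and mass at least $4^{-j}e^{-L}$. Let $(\rho_0,x_0)$ be the point common to all these squares, and define
$$
D(\theta)=\max\big\{\big|\|\theta'\|-\rho_0\big|,\ |\theta_d-x_0|\big\},\qquad \bar D=\min\{1,D\}.
$$
Then
$$
\Pi(D\le r)\ge e^{-L}r^2\qquad(0<r\le1). \tag{7}
$$

Put $C_0=128\pi^2$ and $\Delta=C_0^{-1}\min\{1,(\alpha T)^{-2/m}\}$. For $u$ in the unit sphere $\mathbb S^m$ of the first $m+1$ coordinates, let
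$$
\theta_0=\rho_0u+x_0e_d,\qquad b_u=u-\frac{\rho_0-\Delta}{x_0}\,e_d,\qquad \mathbb A=\Big\{\tfrac12e_d,\ \tfrac12e_d+\varepsilon b_u\Big\}.
$$
Here $\varepsilon\le1/6$ will be chosen in Step 5. Since $\|b_u\|\le3$, this is a valid instance. Since $b_u^\top\theta_0=\Delta$, the second action is better by $\varepsilon\Delta$. It is played only when the draw satisfies $b_u^\top\theta\ge0$. Note that $\sigma_0$ does not depend on $u$.

**Step 2: a given draw favours few values of $u$.** Suppose that $D=D(\theta)\le1$ and $b_u^\top\theta\ge0$. Then $u^\top\theta'\ge\rho_0-\Delta-2D$, and so
$$
\|\theta'-\rho_0u\|^2\le(\rho_0+D)^2+\rho_0^2-2\rho_0(\rho_0-\Delta-2D)\le4D+\Delta.
$$
Thus $u$ lies within distance $8\sqrt{D+\Delta}$ of $\theta'/\rho_0$.

A Euclidean ball of radius $s$ meets $\mathbb S^m$ inside a cap of angular radius $\pi s$. A cap of angular radius $\phi$ has uniform probability at most $\phi^m$, because $\int_0^\phi\sin^{m-1}\le\phi^m/m$ and $\int_0^\pi\sin^{m-1}\ge\pi/m$. For uniform $u$, the event $b_u^\top\theta\ge0$ therefore has probability at most $\min\{1,(C_0\max\{D,\Delta\})^{m/2}\}$. Since $m\ge5$, we obtain
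$$
\mathbb P_u(b_u^\top\theta\ge0)\le\frac1{\alpha T}+C\bar D(\theta)^{5/2}. \tag{8}
$$
This also holds, trivially, when $D>1$.

**Step 3: a reference posterior that does not depend on $u$.** Fix $t\ge1$ and put $\Xi_t=\sum_{s\le t}\xi_s$. Let $\ell_t^\circ$ be the value that $\ell_t$ would take, with the same noise, if only the first action were played. By (3),
$$
\alpha\ell_t^\circ=\Lambda_t+\frac1{\sigma^2}\Big(\frac{\tau h_d^2}8-\frac{\alpha\sigma_0h_d\,\Xi_t}2\Big),\qquad h_d=\theta_d-x_0.
$$
This function does not depend on $u$. Neither does the probability measure
$$
\Pi_t^\circ\propto\mathbf 1\{D\le1\}\,e^{-\alpha\ell_t^\circ}\,\Pi.
$$
Put $W_t=(Q_t^2+2\Xi_t^2)/t$, and note that $\sup_t\mathbb E W_t^2\le C$. From (4) and the inequality $|\alpha\sigma_0h_d\Xi_t|/2\le\tau h_d^2/16+2\Xi_t^2/t$, we get
$$
\frac\tau{16}\Big(\frac{q^2}{\sigma^4}+\frac{h_d^2}{\sigma^2}\Big)-W_t\ \le\ \alpha\ell_t^\circ\ \le\ \tau(q^2+h_d^2)+W_t. \tag{9}
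$$
Moreover,
$$
\frac{q^2}{\sigma^4}+\frac{h_d^2}{\sigma^2}\ge c\bar D^2\ \text{ everywhere},\qquad q^2+h_d^2\le17D^2\ \text{ on }\{D\le1\}. \tag{10}
$$
To check (10), write $q=\|\theta'\|^2-\rho_0^2+\mathbf 1\{k=d\}(\theta_d^2-x_0^2)$. The second inequality follows from $|q|\le4D$ on $\{D\le1\}$. For the first, there are three cases.

- If $|q|>1$, then $q>1$ and $q/\sigma^2\ge1/3$.
- If $|q|\le1$ and $|h_d|>1$, then $\sigma^2\le3$ and $h_d^2/\sigma^2\ge1/3$.
- Otherwise $\sigma^2\le3$ and $\big|\|\theta'\|-\rho_0\big|\le4(|q|+2|h_d|)$.

**Step 4: comparison with the actual posterior.** Let $N=1/(\alpha\varepsilon)$ and $E_t=\{n_t\le N,\ M_t^2\le8N\}$. With $y=b_u^\top h$, formula (3) gives
$$
\ell_t-\ell_t^\circ=\frac{\varepsilon n_th_dy+\varepsilon^2n_ty^2-2\varepsilon\sigma_0yM_t}{2\sigma^2},\qquad |y|\le2\sigma+2|h_d|.
$$
On $E_t$ we have $\alpha\varepsilon n_t\le\min\{1,\varepsilon\tau\}$ and $(\alpha\varepsilon M_t)^2\le8\alpha\varepsilon\le8\min\{1,\varepsilon\tau\}$. Hence, on $E_t$ and for all $\theta$,
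$$
\alpha|\ell_t-\ell_t^\circ|\le C_2\Big(1+\min\{1,\varepsilon\tau\}\frac{h_d^2}{\sigma^2}\Big). \tag{11}
$$
Assume from now on that $\varepsilon\le\varepsilon_0:=\min\{1/6,\,1/(32C_2)\}$, and work on $E_t$. By (9)–(11), both $\alpha\ell_t$ and $\alpha\ell_t^\circ$ are at least $c\tau\bar D^2-W_t-C$ everywhere. Both are at most $W_t+C$ on $\{D\le(1+\tau)^{-1/2}\}$.

Together with (7), this shows that for $\nu\in\{\Pi_t,\Pi_t^\circ\}$ and $s>0$,
$$
\nu(\bar D\ge s)\le e^{Y_t-c\tau s^2},\qquad Y_t=C+L+2W_t+\log(1+\tau)\ge1.
$$
Integrating the tail gives
$$
\int\bar D^{5/2}\,d\nu\le C\beta_t,\qquad \beta_t=\min\{1,(Y_t/\tau)^{5/4}\}. \tag{12}
$$
For $\nu=\Pi_t^\circ$ the argument does not use $E_t$.

In particular, $\Pi_t(D>1)\le C\beta_t$. On $\{D\le1\}$ the right side of (11) is at most $2C_2$, so $\Pi_t(\,\cdot\mid D\le1)\le e^{4C_2}\Pi_t^\circ$. We conclude that
$$
\mathbf 1_{E_t}\,\Pi_t(b_u^\top\theta\ge0)\le C\beta_t+C\,\Pi_t^\circ(b_u^\top\theta\ge0). \tag{13}
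$$

**Step 5: counting pulls.** Neither $\beta_t$ nor $\Pi_t^\circ$ depends on $u$. By (8) and (12), the average over $u$ of the right side of (13) is at most $C\beta_t+C/(\alpha T)$.

Let $L_1=1+L$. For $\tau>L_1$ we have $L_1+\log(1+\tau)\le CL_1(\tau/L_1)^{1/10}$, and hence $\mathbb E\beta_t\le C(\tau/L_1)^{-9/8}$. There are at most $L_1/\alpha$ other values of $t\ge1$. Thus $\sum_{t\ge1}\mathbb E\beta_t\le CL_1/\alpha$. Bounding the contribution of the first round by one, we find a value of $u$ for which
$$
\mathbb E\sum_{t=0}^{T-1}\mathbf 1_{E_t}I_{t+1}\le\frac{C_3L_1}\alpha. \tag{14}
$$
The constant $C_3$ does not depend on $\varepsilon\le\varepsilon_0$. Choose $\varepsilon=\min\{\varepsilon_0,1/(8C_3)\}/L_1$, so that the right side of (14) is at most $N/8$.

The martingale $\sum_{s\le t}I_s\mathbf 1\{n_s\le N\}\xi_s$ has second moment at most $N$. By Kolmogorov's inequality, with probability at least $7/8$ we have $M_t^2\le8N$ for every $t\le T$ with $n_t\le N$. On that event, $n_T>N$ forces the sum in (14) to exceed $N$. Markov's inequality now gives $\mathbb P(n_T>N)\le1/4$.

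If $T\ge2N$, it follows that $\mathbb E[\mathrm{Reg}(T)]\ge\frac38\varepsilon\Delta T$, which is the claimed bound. If $T<2N$, then $\alpha T<2/\varepsilon$, and part (a) gives regret at least $cT\sqrt{\varepsilon/2}\ge c'T/L_1$. $\square$

## Appendix C. Proof of Theorem 2

Constants may now depend on $d,\pi_0,M,\beta$. In the proof of Lemma 2 they depend only on $d,c_1,C_1$.

### Proof of Lemma 1

We use two published inequalities.

- By [1, Theorem 1], with probability at least $1-1/T$, for all $t$,
$$\|S_t\|^2_{(I+G_t)^{-1}}\le2\log T+\log\det(I+G_t).$$
- By [12, Lemma 1], $\mathbb P(|Q_t|\ge2\sqrt{tx}+2x)\le2e^{-x}$ for every $x>0$.

Take $x=2\log T$ and a union bound over $t\le T$. Since $\alpha\log T\le1$, with probability at least $1-3/T$ we have, for all $1/\alpha\le t\le T$ and all $h$,
$$
\alpha Q_t^2/t\le48,\qquad \alpha|h^\top S_t|\le C\sqrt\alpha\,\|h\|_{I+G_t}\le C\|h\|_{H_t}.
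$$

Work on this event, and set $\tilde p=\pi e^{-\alpha\ell_t}$ and $\delta=\tau^{-1/2}$. If $\|h\|_{H_t}\le1$ and $|q|\le\delta$, then $\|\theta\|\le2$, and (3)–(4) give $\alpha\ell_t\le C$. This proves the lower bound in (6).

For the upper bound, use $\|h\|_{H_t}\le\|h\|+\sqrt\alpha\|h\|_{G_t}$ in (3)–(4) to obtain
$$
\alpha\ell_t\ge\frac{\tau q^2}{16\sigma^4}+\frac{\alpha\|h\|_{G_t}^2}{4\sigma^2}-C\|h\|-C.
$$
Let $s=1+\|h\|^2$, so that $\sigma^2\le3s$. The Gaussian tail of $\pi$ then gives $\tilde p\le C\exp(-c(s+U/s^2))$. Finally, $s+U/s^2\ge U^{1/3}$. $\square$

### Proof of Lemma 2

**Step 1: the effective ellipsoid.** The constraint on $q$ can confine $\nu$ to a much smaller ellipsoid than the one defined by $H$. We first identify that ellipsoid.

For $\mu\ge0$ let $w(\mu)=\|P\theta_0\|_{(H+\mu P)^{-1}}$. By continuity there is $\mu>0$ with $\mu(w(\mu)+\delta)=1$. Fix it, and write $w=w(\mu)$ and $\hat H=H+\mu P$. We claim that for $R\ge1$,
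$$
U(h)\le R^2\quad\Longrightarrow\quad\|h\|_{\hat H}\le4R. \tag{15}
$$
This is clear if $\mu\|Ph\|^2\le1$. Otherwise let $\mu'=\|Ph\|^{-2}<\mu$. Then $\|h\|^2_{H+\mu'P}\le2R^2$. Also $H+\mu'P\succeq(\mu'/\mu)\hat H$, so $w(\mu')\le\sqrt{\mu/\mu'}\,w$. Therefore
$$
\frac1{\mu'}=q-2\theta_0^\top Ph\le R\delta+2\sqrt2\,R\,w(\mu')\le3R\sqrt{\mu/\mu'}\,(w+\delta)=\frac{3R}{\sqrt{\mu\mu'}}.
$$
Hence $\mu\|Ph\|^2=\mu/\mu'\le9R^2$, which proves (15).

Change variables to $z=\hat H^{1/2}h$, and put $\eta_0=\mu\delta\in(0,1]$. Then
$$
f(z):=\mu q=2v^\top z+z^\top Bz,\qquad v=\mu\hat H^{-1/2}P\theta_0,\qquad B=\mu\hat H^{-1/2}P\hat H^{-1/2}.
$$
Here $\|v\|=1-\eta_0$ and $0\preceq B\preceq I$. The matrix $B$ has rank $k$, and $v$ lies in its range.

Define $\mathcal S(R,\eta)=\{z:\|z\|\le R,\ |f(z)|\le\eta\}$. By (6) and (15),
$$
\tilde p\ge c_1\ \text{ on }\mathcal S(1,\eta_0),\qquad \{U\le R^2\}\subseteq\mathcal S(4R,R\eta_0). \tag{16}
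$$
With $\theta=\theta_0+\hat H^{-1/2}z$, write $K(z)=J(\theta)$ and $F(z)=\|a(\theta)\|^2_{H^{-1}}\le1$. The function $K$ is convex, and $\hat H^{-1/2}a(\theta)$ is a subgradient at $z$. Since $\hat H\succeq H$,
$$
K(z)-K(z')\le\sqrt{F(z)}\,\|z-z'\|\qquad\text{for all }z,z'. \tag{17}
$$

**Step 2: a chart for the level surfaces.** Suppose that $\eta_0<1/2$, and let $n=v/\|v\|$. On $\|z\|\le1/4$ we have $n^\top\nabla f\in[\frac12,\frac52]$, and the component of $\nabla f$ orthogonal to $n$ has norm at most $\frac12$. For $x\perp n$ we have $0\le f(x)\le\|x\|^2$.

It follows that, for $x\perp n$ with $\|x\|\le\frac1{20}$ and for $|y|\le\frac1{20}$, there is a unique $g(x,y)\in[-\frac15,\frac15]$ such that
$$
f(\Gamma(x,y))=y,\qquad\text{where }\Gamma(x,y)=x+g(x,y)\,n.
$$
The function $g$ is smooth and satisfies $|g|\le2(|y|+\|x\|^2)$. The map $\Gamma$ is injective, with Jacobian $\partial_yg\in[\frac25,2]$.

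Let $e\perp n$ be a unit vector. Differentiating $f(\Gamma(x,y))=y$ once along $e$ gives $|\partial_eg|\le1$. Differentiating twice gives $2\|e+(\partial_eg)n\|_B^2+(n^\top\nabla f)\,\partial_e^2g=0$. Hence
$$
|\partial_e^2g|\le8. \tag{18}
$$

**Step 3: the normalizing constant.** For every $\eta_0\in(0,1]$ and $R\ge1$, we claim that
$$
\operatorname{vol}\mathcal S(1,\eta_0)\ge c\eta_0,\qquad \operatorname{vol}\mathcal S(4R,R\eta_0)\le CR^{d+1}\eta_0. \tag{19}
$$
If $\eta_0\ge1/2$, then $\mathcal S(1,\eta_0)$ contains the ball of radius $1/5$. Otherwise it contains the image under $\Gamma$ of $\{\|x\|\le\frac1{20},\ |y|\le\frac{\eta_0}{20}\}$. This proves the first bound.

The second bound is immediate if $R\eta_0\ge1/8$. Otherwise $f(-v)\le-\|v\|^2\le-3/4$. Every point of $\mathcal S(4R,R\eta_0)$ is within distance $5R$ of $-v$ and has $f\ge-1/8$. By convexity, the derivative of $f$ along the ray from $-v$ is at least $1/(8R)$ at such a point and beyond it. Each ray therefore meets the set in length at most $16R^2\eta_0$. Polar coordinates around $-v$ give the bound.

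Summing (6) over the regions $\{U\le1\}$ and $\{4^{j-1}<U\le4^j\}$, $j\ge1$, and using (16) and (19), we obtain
$$
c\eta_0\le\int\tilde p\,dz\le\int(1+\|z\|^2)\,\tilde p\,dz\le C\eta_0.
$$
Consequently,
$$
\int\|z\|^2\,d\nu\le C,\qquad \frac1{\eta_0}\int_{\mathcal S(1,\eta_0)}F\,dz\le C\,\mathcal I. \tag{20}
$$

**Step 4: only $m$ directions are appreciably curved.** Suppose that $\eta_0<1/2$. We construct $\eta\in[\eta_0,1]$ and a subspace $E\subseteq n^\perp$ of dimension $d-1-m$ such that
$$
e^\top Be\le6\eta\|e\|^2\quad(e\in E),\qquad \frac1\eta\int_{\mathcal S(1/8,\,\eta/8)}F\,dz\le C\,\mathcal I. \tag{21}
$$
If $k<d$, take $E=\ker B$ and $\eta=\eta_0$.

Now let $k=d$, so that $P=I$ and $E$ is to be a line. Let $\rho=\|\theta_0\|$. Let $\lambda$ be the largest eigenvalue of $\hat H$, with unit eigenvector $\zeta$. Set
$$
\eta_1=\mu\rho/\sqrt\lambda,\qquad \eta=\max\{\eta_0,\eta_1\}.
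$$
We have $\rho/\sqrt\lambda\le w\le\rho/\sqrt\mu$ and $\frac12\le\mu w\le1$. Hence $\eta_1\le1$ and $\mu\rho^2\ge\frac14$. It follows that
$$
|n^\top\zeta|\le2|v^\top\zeta|\le2\eta_1,\qquad \zeta^\top B\zeta=\mu/\lambda\le4\eta_1^2.
$$
If $\eta_1\ge1/4$, any line in $n^\perp$ satisfies the first part of (21). Otherwise take the line spanned by $e=\zeta-(n^\top\zeta)n$. Then $\|e\|^2\ge3/4$ and $\|e\|_B\le4\eta_1$, so $e^\top Be\le4\eta_1\le6\eta\|e\|^2$.

The second part of (21) follows from (20) if $\eta=\eta_0$. Suppose instead that $\eta=\eta_1$. We use polar coordinates $\theta=r\omega$ around the origin of the parameter space, in which $f=\mu(r^2-\rho^2)$.

The function $J$ is convex and positively homogeneous. It is differentiable on a cone of full measure, and there $a(\theta)=\nabla J(\theta)$. Thus $F$ is constant on almost every ray.

For $0<s\le1/8$, let $\mathcal T(s)=\{r>0:\mu|r^2-\rho^2|\le s\}$. On this interval, $r^2\in[\rho^2/2,3\rho^2/2]$ and $|r-\rho|\le s/(\mu\rho)$. In particular,
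$$
c\,\rho^{d-2}s/\mu\le\int_{\mathcal T(s)}r^{d-1}\,dr\le C\rho^{d-2}s/\mu. \tag{22}
$$
Suppose that a ray meets $\mathcal S(1/8,\eta/8)$ at $r_1\omega$. For each $r\in\mathcal T(\eta_0/8)$,
$$
|r-r_1|\le\frac{\eta}{4\mu\rho}=\frac1{4\sqrt\lambda}.
$$
The corresponding values of $z$ then differ by at most $1/4$, so $r\omega$ corresponds to a point of $\mathcal S(1,\eta_0)$. Applying (22) on each such ray gives
$$
\int_{\mathcal S(1/8,\,\eta/8)}F\,dz\le C\,\frac{\eta}{\eta_0}\int_{\mathcal S(1,\eta_0)}F\,dz.
$$
Together with (20), this proves (21).

**Step 5: the random walk.** We construct a random vector $Z_0$ with $\|Z_0\|\le1$ such that
$$
K(0)-\mathbb EK(Z_0)\le C\psi(\mathcal I),\qquad \mathbb EF(Z_0)\le C\,\mathcal I. \tag{23}
$$
If $\eta_0\ge1/2$, take $Z_0$ uniform on the ball of radius $1/5$. Then (23) follows from Jensen's inequality and (20).

Otherwise put $\kappa=1/80$, and take the following independent variables:

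- $X$, uniform on the ball of radius $\kappa$ in $E$;
- $V$, uniform on $[-\kappa\eta,\kappa\eta]$;
- $\omega_0,\omega_1,\dots$, uniform on the unit ball of the $m$-dimensional space $n^\perp\cap E^\perp$ (all zero if $m=0$).

Define
$$
Z_\infty=X+Vn,\qquad Y=f(Z_\infty),\qquad X_j=X+\kappa\sum_{i\ge j}2^{-i}\omega_i,\qquad Z_j=\Gamma(X_j,Y).
$$
By (21), $|Y|\le2\kappa\eta+12\kappa^2\eta+2\kappa^2\eta^2\le3\kappa\eta$. Also $\|X_j\|\le3\kappa$. So $Z_j$ is well defined, $\|Z_j\|\le10\kappa$, and $Z_j\in\mathcal S(1/8,\eta/8)$. By uniqueness of $g$, $Z_j\to\Gamma(X,Y)=Z_\infty$.

Given $X$, the variable $Y$ is an increasing function of $V$ with derivative at least $1/2$. Hence $(X,Y)$ has density at most $C/\eta$. The sum $\kappa\sum_{i\ge j}2^{-i}\omega_i$ is independent of $(X,Y)$, and has density at most $C2^{jm}$ because its first term does. By the Jacobian bound in Step 2, $Z_j$ has density at most $C2^{jm}/\eta$. Now (21) gives
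$$
\mathbb EF(Z_j)\le\min\{1,\ C2^{jm}\mathcal I\}. \tag{24}
$$

Let $\bar Z_j$ be the conditional expectation of $Z_j$ given $X,V,\omega_{j+1},\omega_{j+2},\dots$. The increment $X_j-X_{j+1}=\kappa2^{-j}\omega_j$ is centred and independent of these variables. Taylor's formula and (18) give
$$
\|\bar Z_j-Z_{j+1}\|\le4\kappa^24^{-j}\le4^{-j}.
$$
By conditional Jensen, (17) and (24),
$$
\mathbb EK(Z_{j+1})-\mathbb EK(Z_j)\le\mathbb E\big[K(Z_{j+1})-K(\bar Z_j)\big]\le C\,4^{-j}\min\{1,\,2^{jm/2}\sqrt{\mathcal I}\}.
$$
Since $Z_\infty$ is centred, $K(0)\le\mathbb EK(Z_\infty)=\lim_j\mathbb EK(Z_j)$. Summing over $j$ proves the first part of (23). The second part is (24) with $j=0$.

**Step 6: conclusion.** Let $Z$ have the law of $z$ under $\nu$, independently of $Z_0$. We have
$$
J(\theta_0)-a(\theta)^\top\theta_0=K(0)-K(z)+a(\theta)^\top h,\qquad a(\theta)^\top h\le\sqrt{F(z)}\,\|z\|.
$$
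By (17), the integral in the lemma is therefore at most
$$
K(0)-\mathbb EK(Z_0)+\mathbb E\big[\sqrt{F(Z_0)}\,\|Z_0-Z\|\big]+\mathbb E\big[\sqrt{F(Z)}\,\|Z\|\big].
$$
By Cauchy–Schwarz, (20) and (23), this is at most $C\psi(\mathcal I)+C\sqrt{\mathcal I}$. Since $\mathcal I\le1$, the term $j=0$ in (5) shows that $\sqrt{\mathcal I}\le\psi(\mathcal I)$. $\square$

### Proof of Theorem 2

Let $\mathcal I_t=\int\|a(\theta)\|^2_{H_t^{-1}}\,d\Pi_t$. The matrix determinant lemma and the inequality $x\le2\log(1+x)$ on $[0,1]$ give
$$
\sum_{t=0}^{T-1}\mathbb E\,\mathcal I_t=\mathbb E\sum_{t=0}^{T-1}\|a_{t+1}\|^2_{H_t^{-1}}\le\frac2\alpha\,\mathbb E\log\det H_T\le\frac{4d\log T}\alpha.
$$
Each round has regret at most 2. The rounds with $t<1/\alpha$ therefore cost at most $4/\alpha$, and the failure event of Lemma 1 costs at most 6 in expectation. Lemma 2 applies to every other round. Since $\psi$ is increasing and concave,
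$$
\mathbb E[\mathrm{Reg}(T)]\le\frac4\alpha+6+C\,T\,\psi\Big(\frac{4d\log T}{\alpha T}\Big).
$$
Splitting the series (5) where $2^{jm/2}\sqrt s$ reaches one shows that
$$
\psi(s)\le C\begin{cases}\sqrt s,&m<4,\\ \sqrt s\,\big(1+\max\{0,\log(1/s)\}\big),&m=4,\\ s^{2/m},&m>4.\end{cases}
$$
Finally, $1\le1/\alpha\le T(\alpha T)^{-\gamma}$ because $\alpha T\ge1$. This proves the stated bound. Lemma 2 was applied to each round separately, so the argument is unchanged when the action set depends on the past. $\square$

## Appendix D. Verifying assumptions for Corollary 2

Assumptions 1, 2, 5 and 7 of [10] require bounded actions, a Lipschitz and strictly increasing link, sub-Gaussian prior tails, and a continuous, positive, bounded prior density on $\Theta$. All four hold for the identity link and the uniform prior on $\Theta=\{\|\theta\|\le2\}$.

For the other two, we use the formula for the Rényi divergence of order $b$ between Gaussians. Whenever $v_b=(1-b)v_1+bv_2>0$,
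$$
D_b\big(\mathcal N(\mu_1,v_1)\,\|\,\mathcal N(\mu_2,v_2)\big)=\frac{b(\mu_1-\mu_2)^2}{2v_b}+D_b\big(\mathcal N(0,v_1)\,\|\,\mathcal N(0,v_2)\big).
$$

Their Assumption 3 asks that the difference of mean rewards be at most a constant times $\sqrt{2D_\alpha/\alpha}$. For $b=\alpha\in(0,1)$ we have $v_b\le5$, and the last term above is nonnegative. The assumption therefore holds with constant $\sqrt5$.

Their Assumption 4, with its free constant set to one, asks that $t\epsilon_t^2\ge2.4/\alpha$ and that the prior give mass at least $e^{-\alpha t\epsilon_t^2/4}$ to the parameters whose $t$-round divergence of order 2 from $\theta_0$ is at most $\alpha t\epsilon_t^2/4$. Take $b=2$, $v_1=\sigma_0^2$ and $v_2=\sigma^2(\theta)$. The last term above is then $-\frac12\log(1-q^2/\sigma^4)$.

For $\|h\|\le1/12$ we have $|q|\le3\|h\|\le1/4$, so the divergence in one round is at most $11\|h\|^2$. The $t$-round divergence is thus at most one on the ball $\|h\|\le1/(12\sqrt t)$, which has prior mass $(24\sqrt t)^{-d}$. The assumption holds with
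$$
t\epsilon_t^2=\frac{4d}{\alpha}\log(24\sqrt t).
$$

The uniform prior satisfies our Assumption 1 with $L$ independent of $T$, and $m\ge5$ whenever $k\ge6$ and $d\ge7$. The regret bound in Corollary 2 is therefore Theorem 1(b). $\square$
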